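\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\LLR}{\mathsf{LLR}}
\newcommand{\etr}{\mathsf{etr}}
\newcommand{\tetr}{\widetilde{\mathsf{etr}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A short proof of the Pareto frontier theorem for energy sharing
between two battery-equipped generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two renewable generators with batteries can improve their reliability by
covering each other's deficits, each up to an agreed rate. Deulkar and Nair
showed that such an arrangement is Pareto-optimal exactly when at least one of
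the two rates is maximal, and that some Pareto-optimal arrangement is strictly
better than standalone operation for both generators. We give a short,
self-contained proof of this theorem in their setting, where net generation is
driven by a finite irreducible Markov chain with four prescribed types of
states. One differential inequality replaces the original case analysis of
battery trajectories, and the intermediate value theorem replaces the original
gradient argument. We also prove in full the strict monotonicity of the loss of
load rates, for which only a sketch was available.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A wind or solar plant that has promised a supply profile to the grid often
relies on a battery to absorb the fluctuations of its output. Two such plants
(agents) can do better by lending each other energy, since one may have charge
in hand when the other has run out. If no money changes hands, however, an agent
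will accept an arrangement only if it lowers that agent's own \emph{loss of load
rate} ($\LLR$), the demand it fails to meet per unit time.

Deulkar and Nair~\cite{DN} studied this question in a Markov modulated fluid
model, where Agent~$i$ covers the deficit of its partner up to a cap~$c_i$.
Their main theorem \cite[Theorem~4.3]{DN} says that, under the assumptions
recalled in Section~\ref{sec:model}, a pair $(c_1,c_2)$ is Pareto-optimal if and
only if at least one cap is maximal, and that some such pair benefits both
agents. It rests on a monotonicity theorem \cite[Theorem~3.1]{DN}: raising $c_i$
strictly hurts Agent~$i$, and helps its partner by strictly more.

We prove both theorems from the definition of the model, with the same
hypotheses and conclusions. We keep the plan of~\cite{DN}, which is to couple
two systems, order their battery levels, and apply energy balance and the
renewal reward theorem. Two steps become simpler.
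\begin{itemize}
\item The ordering of battery levels is proved in the appendix of~\cite{DN} by
an induction over the jumps of the Markov chain, involving more than twenty
sequences of filling and emptying times. We write the transfer rule as one
monotone formula, after which the ordering takes a few lines
(Lemma~\ref{lem:order}).
\item The Pareto frontier is obtained in~\cite{DN} from the gradients of the
loss of load rates and an auxiliary optimization problem. We use one application
of the intermediate value theorem (Lemma~\ref{lem:equal}).
\end{itemize}
The proof also settles two points left open in the original argument. The
strictness of the monotonicity depends on certain events having positive
probability, which is asserted in~\cite{DN} and proved here
(Lemma~\ref{lem:strict}). Further, the gradient argument \cite[Lemma~4.1]{DN}
needs partial derivatives that exist and have strict signs at every point
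considered. This does not follow from strict monotonicity and Lipschitz
continuity. We neither use nor claim that lemma.

Related work is discussed next. Section~\ref{sec:model} sets up the model,
Section~\ref{sec:mono} proves the monotonicity theorem, and
Section~\ref{sec:pareto} deduces the main theorem. Section~\ref{sec:end}
contains closing remarks.

\subsection*{Related literature}

Two lines of work bear on this paper. The first concerns partial resource
pooling without side payments. Nandigam et al.~\cite{Nandigam} showed, for two
Erlang loss systems, that efficient arrangements have one provider sharing
fully. They also located the mutually beneficial part of the boundary through
the points where a provider breaks even. The gradient argument of~\cite{DN}
already appears there, in a model with explicit performance formulas. Mete et
al.~\cite{Mete} treat the analogous question for redundancy systems. For the
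battery model, we know of no earlier proof other than the one in~\cite{DN}.

The second concerns comparison principles. Kella and Whitt~\cite{KW} established
monotonicity properties of stochastic storage networks. Crandall and
Tartar~\cite{CT} showed that a map which conserves mass preserves order if and
only if it is nonexpansive in $L^1$, and related contraction principles for flow
networks appear in~\cite{CLS,MCF}. The device used in Lemma~\ref{lem:order},
differentiating a sum of positive parts, is a standard one borrowed from this
area. The flows in~\cite{CLS,MCF} depend continuously on the state, whereas ours
jump when a battery fills or empties, so we give the argument directly.

\section{Model and Preliminaries}
\label{sec:model}

The model is that of~\cite{DN}. We write $[x]_+=\max(x,0)$ and
$[x]_-=\max(-x,0)$, and call the partner of Agent~$i$ Agent~$-i$. Inequalities
between vectors are componentwise. Time arguments are usually suppressed.

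\subsection{Standalone setting}

Let $X(t)$ be an irreducible continuous-time Markov chain on a finite set~$S$.
Agent~$i\in\{1,2\}$ has net generation (supply minus demand) $r_i=r_i(X(t))$ and
a battery of capacity $B_i\in(0,\infty)$. Throughout, $S$ is assumed to contain
states $s_1,\dots,s_4$ such that
\begin{itemize}
\item $r_1$ and $r_2$ are both positive at $s_1$, and both negative at $s_2$;
\item $r_1(s_3)>0$ and $r_2(s_3)=\min_{s}r_2(s)<0$;
\item $r_2(s_4)>0$ and $r_1(s_4)=\min_{s}r_1(s)<0$.
\end{itemize}
When Agent~$i$ operates alone, its battery level $b_i^{sa}$ changes at rate
$r_i$, except that it stays put when this would take it out of $[0,B_i]$. The
agent then loses load at rate $\lambda_i^{sa}=\ind{b_i^{sa}=0}[r_i]_-$.

\subsection{Sharing mechanism}

The agents are joined by a link of capacity $c>0$. Let
$c_{i,\max}=\min(c,\max_s[r_{-i}(s)]_-)$, which is positive, and set
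\[
\X=[0,c_{1,\max}]\times[0,c_{2,\max}],\qquad
\X^o=[0,c_{1,\max})\times[0,c_{2,\max}).
\]
A \emph{configuration} is a pair $(c_1,c_2)\in\X$. Let $b_i\in[0,B_i]$ be the
battery level of Agent~$i$ under this configuration. The agent sends energy
either to help with a deficit of its partner, or because its own battery
overflows. The corresponding rates are
\[
h_i=\ind{b_{-i}=0}\min\bigl(c_i,\,[r_{-i}]_-,\,a_i\bigr),\qquad
o_i=\ind{b_i=B_i}\min\bigl(c,\,[r_i]_+\bigr),
\]
where the available power $a_i$ is $[r_i]_+$ if $b_i=0$, and $\infty$ otherwise.
The energy transfer rate from Agent~$i$ is
\begin{equation}
\label{eq:etr}
\etr_i=\max(h_i,o_i).
\end{equation}
This formula collects the cases listed in \cite[Section~2.2]{DN}; the appendix
compares the two descriptions. The following property can be read off from it.
\begin{itemize}
\item[(M)] For fixed $r_1,r_2$, the rate $\etr_i$ is nondecreasing in $b_i$,
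nonincreasing in $b_{-i}$, and independent of $c_{-i}$. Raising $c_i$ by
$\epsilon$ raises it by an amount in $[0,\epsilon]$.
\end{itemize}

The net inflow to Agent~$i$ is $n_i=r_i-\etr_i+\etr_{-i}$. Transfers cancel in
the sum, so
\begin{equation}
\label{eq:cons}
n_1+n_2=r_1+r_2.
\end{equation}
A negative inflow at an empty battery is lost load, and a positive inflow at a
full battery is wasted. Thus the levels are Lipschitz functions of time that
satisfy, almost everywhere,
\begin{equation}
\label{eq:dyn}
\dot b_i=n_i+\lambda_i-w_i,\qquad\text{where}\quad
\lambda_i=\ind{b_i=0}[n_i]_-,\quad w_i=\ind{b_i=B_i}[n_i]_+.
\end{equation}
We write $w=w_1+w_2$ for the total rate of waste. Since $\etr_i\le[r_i]_+$ when
$b_i=0$, the rate of lost load can also be written as
\begin{equation}
\label{eq:loss}
\lambda_i=\ind{b_i=0}\,[-r_i-\etr_{-i}]_+.
\end{equation}

\subsection{$\LLR$ characterization}

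Fix a time $T$ larger than all the ratios $B_i/|r_i(s_k)|$. In state $s_1$, no
load is lost, and a battery that is not full charges at rate at least
$r_i(s_1)$. In state $s_2$, a battery that is not empty drains at rate at least
$|r_i(s_2)|$. Hence a stay of length $T$ in $s_1$ fills both batteries, and a
stay of length $T$ in $s_2$ empties both. This holds for every configuration,
and for standalone operation.

Now drive any finite number of these systems by the same chain $X$. Call the end
of a sojourn in $s_2$ longer than $T$ a \emph{renewal instant}. All batteries
are empty at such an instant. By the strong Markov property, these instants cut
the joint process into i.i.d.\ cycles, whose mean length is finite because $X$
is finite and irreducible. Let $f$ be a bounded measurable function of $X$ and
the battery levels. The renewal reward theorem \cite[Chapter~VI]{Asmussen} gives
\[
\avg{f}:=\lim_{t\to\infty}\frac1t\int_0^t f\,du
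=\frac{\mathbb{E}[\text{integral of $f$ over a cycle}]}
{\mathbb{E}[\text{length of a cycle}]}\qquad\text{almost surely.}
\]
The loss of load rates are $\LLR_i(c_1,c_2)=\avg{\lambda_i}$ and
$\LLR_i^{sa}=\avg{\lambda_i^{sa}}$.

These averages do not depend on the initial state, so we take time $0$ to be a
renewal instant. If $f\ge0$ and $\avg f=0$, then almost surely the integral of
$f$ over every cycle vanishes. We use this in the following form.
\begin{itemize}
\item[(R)] If $f\ge0$ at all times, and $\int_0^\infty f\,dt>0$ with positive
probability, then $\avg f>0$.
\end{itemize}
Finally, the levels are bounded, so summing~\eqref{eq:dyn} over $i$ and
averaging gives the energy balance
\begin{equation}
\label{eq:balance}
\LLR_1+\LLR_2=\avg{w}-\avg{r_1+r_2}.
\end{equation}

\section{Monotonicity Properties}
\label{sec:mono}

This section proves one chain of inequalities, which contains both Theorem~3.1
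and Lemma~3.4 of~\cite{DN}.

\begin{theorem}
\label{thm:mono}
In the model of Section~\ref{sec:model}, let $(c_1,c_2)\in\X$ and
$0<\epsilon\le c_{i,\max}-c_i$. Let $\Delta_j$ be the change in $\LLR_j$ when
$c_i$ is raised by $\epsilon$. Then
\[
0<\Delta_i<-\Delta_{-i}\le\epsilon.
\]
In particular, $\LLR_i$ is strictly increasing in $c_i$, while $\LLR_{-i}$ and
$\LLR_1+\LLR_2$ are strictly decreasing in $c_i$. Both loss of load rates are
Lipschitz continuous on $\X$.
\end{theorem}

The assumptions are symmetric in the agents, so we take $i=1$. Following
\cite{DN}, we run the configurations $(c_1,c_2)$ and $(c_1+\epsilon,c_2)$ on the
same path of $X$, from the same initial levels. Quantities of the second system
carry a tilde.

The higher cap can give Agent~2 more energy, but only when its battery is empty.
This is the reason for the following implication, valid at any time and for
either $i$:
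\begin{equation}
\label{eq:key}
\tilde b_i>0,\quad \tilde b_i\ge b_i,\quad \tilde b_{-i}\le b_{-i}
\qquad\Longrightarrow\qquad \tilde n_i\le n_i.
\end{equation}
Indeed, $\tetr_i\ge\etr_i$ by (M). Also, $\tilde b_i>0$ gives $\tilde h_{-i}=0$,
so $\tetr_{-i}=\tilde o_{-i}\le o_{-i}\le\etr_{-i}$.

\begin{lemma}
\label{lem:order}
At all times, $\tilde b_1\le b_1$ and $\tilde b_2\le b_2$.
\end{lemma}

\begin{proof}
Let $V=[\tilde b_1-b_1]_++[\tilde b_2-b_2]_+$ and $I=\{i:\tilde b_i>b_i\}$. For
$i\in I$ we have $\tilde b_i>0$ and $b_i<B_i$, so $\tilde\lambda_i=w_i=0$. The
function $V$ is Lipschitz, and by~\eqref{eq:dyn}, almost everywhere,
\[
\dot V=\sum_{i\in I}\frac{d}{dt}(\tilde b_i-b_i)\le\sum_{i\in I}(\tilde n_i-n_i).
\]
The last sum is zero if $I$ is empty, zero by~\eqref{eq:cons} if $I=\{1,2\}$,
and nonpositive by~\eqref{eq:key} if $I$ has one element. Since $V(0)=0$, it
follows that $V\equiv0$.
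\end{proof}

The ordering of levels orders the rates of loss and waste.

\begin{lemma}
\label{lem:rates}
At all times, $\tilde\lambda_1\ge\lambda_1$,
$\ \tilde\lambda_2\ge\lambda_2-\epsilon$, and $\tilde w\le w$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:order} throughout. If $\lambda_i>0$, then
$b_i=\tilde b_i=0$. By (M), we then have $\tetr_2\le\etr_2$ when $i=1$, and
$\tetr_1\le\etr_1+\epsilon$ when $i=2$. The first two claims follow
from~\eqref{eq:loss}. If $\tilde w_i>0$, then $\tilde b_i=b_i=B_i$,
and~\eqref{eq:key} gives $\tilde w_i\le w_i$.
\end{proof}

To make the first and third inequalities strict on average, we steer the chain
through suitable states. It may be unable to jump directly from one of these
states to the next, but it can travel between them so quickly that the batteries
hardly move. Let $Z=(b_1,b_2,\tilde b_1,\tilde b_2)$, which takes values in a
box~$K$. Call $U\subseteq K$ \emph{reachable} if $Z$ visits $U$ with positive
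probability.

\begin{lemma}
\label{lem:hold}
Let $U$ be reachable and relatively open in $K$, and let $s\in S$. With positive
probability, there is a time $t$ such that $Z(t)\in U$ and $X=s$ throughout
$[t,t+T]$.
\end{lemma}

\begin{proof}
Since $Z$ is continuous, there are rationals $u,\delta>0$ such that
$\operatorname{dist}(Z(u),K\setminus U)>\delta$ with positive probability. Since
$Z$ has bounded speed, there is a constant $\eta>0$ such that $Z(u+\eta)\in U$
on this event. Given any history up to time $u$, the irreducible chain $X$ has
positive probability of being in $s$ at time $u+\eta$ and staying there for a
further time $T$.
\end{proof}

We refer to the event in Lemma~\ref{lem:hold} as \emph{holding $s$ from $U$}.

\begin{lemma}
\label{lem:strict}
We have $\avg{\tilde\lambda_1}>\avg{\lambda_1}$ and $\avg{\tilde w}<\avg{w}$.
\end{lemma}

\begin{proof}
We first create a gap between $b_1$ and $\tilde b_1$, and then turn it into
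waste or into lost load. Consider the relatively open sets
\[
U=\Bigl\{\frac{b_2}{|r_2(s_3)|}<\frac{B_1-b_1}{r_1(s_3)}\Bigr\},\qquad
W=\Bigl\{\tilde b_1<b_1,\ \ \frac{b_2}{|r_2(s_2)|}<\frac{b_1}{|r_1(s_2)|}\Bigr\}.
\]

\emph{$W$ is reachable.} The set $U$ contains $Z(0)=0$. Holding $s_1$ from $U$
makes $b_1$ positive at once, so the open set $U\cap\{b_1>0\}$ is reachable. Hold
$s_3$ from this set. In the first system there is no transfer while $b_1<B_1$
and $b_2>0$. By the definition of $U$, the level $b_2$ therefore reaches $0$
while $0<b_1<B_1$. On a short interval $J$ after this moment, we have
$0<b_1<B_1$ and $b_2=\tilde b_2=0$. Suppose that $\tilde b_1=b_1$ throughout
$J$. Since $c_1+\epsilon\le c_{1,\max}\le|r_2(s_3)|$, the slopes of $b_1$ and
$\tilde b_1$ on $J$ would be $r_1(s_3)-c_1$ and $r_1(s_3)-c_1-\epsilon$, a
contradiction. So $\tilde b_1<b_1$ at some time in $J$, and at that time
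$Z\in W$.

\emph{Waste.} Hold $s_1$ from $W$. All four batteries fill, and no load is lost.
By \eqref{eq:cons} and~\eqref{eq:dyn}, the integral of $w-\tilde w$ over this
period equals the value of $(b_1-\tilde b_1)+(b_2-\tilde b_2)$ at its start,
which is positive. Lemma~\ref{lem:rates} and (R) give $\avg{w-\tilde w}>0$.

\emph{Lost load.} Hold $s_2$ from $W$, and let $\tau$ be the time at which $b_1$
reaches $0$. There is no transfer in the first system until one of its batteries
is empty. By the definition of $W$, the level $b_2$, and with it $\tilde b_2$,
reaches $0$ strictly before $\tau$. While $\tilde b_1>0$, Agent~1 receives
nothing in either system, and
\[
\tetr_1=\ind{\tilde b_2=0}\min(c_1+\epsilon,|r_2|)
\ \ge\ \ind{b_2=0}\min(c_1,|r_2|)=\etr_1.
\]
So the gap $b_1-\tilde b_1$ does not shrink during this time, and $\tilde b_1$
also reaches $0$ strictly before~$\tau$. On an interval ending at $\tau$ we thus
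have $\tilde b_1=\tilde b_2=0<b_1$, whence $\tilde\lambda_1=|r_1(s_2)|$ and
$\lambda_1=0$. Lemma~\ref{lem:rates} and (R) give
$\avg{\tilde\lambda_1-\lambda_1}>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Lemma~\ref{lem:strict} gives $\Delta_1>0$. Together with~\eqref{eq:balance}, it
also gives $\Delta_1+\Delta_2=\avg{\tilde w}-\avg w<0$. Finally,
$\Delta_2\ge-\epsilon$ by Lemma~\ref{lem:rates}.
\end{proof}

\section{Pareto-optimal sharing}
\label{sec:pareto}

We now deduce the main theorem. Configurations are written as $x=(x_1,x_2)$ and
$y=(y_1,y_2)$.

\subsection{Existence of mutually beneficial configurations}

From any configuration in $\X^o$, the agents can move directly to one in
$\X\setminus\X^o$ that both prefer. We find it by asking for equal gains, as in
egalitarian bargaining~\cite{Myerson}.

\begin{lemma}
\label{lem:equal}
For every $x\in\X^o$ there is a $y\in\X\setminus\X^o$ such that
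\[
\LLR_1(x)-\LLR_1(y)=\LLR_2(x)-\LLR_2(y)>0.
\]
\end{lemma}

\begin{proof}
Put $G_i(y)=\LLR_i(x)-\LLR_i(y)$. Let $y$ travel along the broken line from
$(x_1,c_{2,\max})$ through $(c_{1,\max},c_{2,\max})$ to $(c_{1,\max},x_2)$, which
lies in $\X\setminus\X^o$. By Theorem~\ref{thm:mono}, the $G_i$ are continuous,
with $G_1>0>G_2$ at the start and $G_1<0<G_2$ at the end. Hence $G_1(y)=G_2(y)$
at some point $y$ on the way. Since $y\ge x$ and $y\ne x$, the same theorem
gives $G_1(y)+G_2(y)>0$.
\end{proof}

We will apply this with $x=(0,0)$, where only overflow is shared. The next
lemma, stated without proof in~\cite{DN}, compares that configuration with
standalone operation.

\begin{lemma}
\label{lem:sa}
$\LLR_i(0,0)<\LLR_i^{sa}$ for $i=1,2$.
\end{lemma}

\begin{proof}
By symmetry, take $i=1$. Run the configuration $(0,0)$ and the standalone system
on the same path of $X$. Whenever $b_1^{sa}>b_1$, we have $b_1^{sa}>0$ and
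$b_1<B_1$, so $\dot b_1^{sa}\le r_1\le\dot b_1$. Hence $b_1^{sa}\le b_1$ at all
times, and $\lambda_1\le\lambda_1^{sa}$ by~\eqref{eq:loss}. Once a sojourn in
$s_4$ has lasted for time $T$, we have $b_1^{sa}=0$ and $b_2=B_2$. For the rest
of that sojourn,
\[
\lambda_1\le\bigl[\,|r_1|-\min(c,r_2)\bigr]_+<|r_1|=\lambda_1^{sa}.
\]
Such sojourns occur with positive probability, so (R) completes the proof.
\end{proof}

\subsection{Pareto frontier}

\begin{definition}
A configuration $y$ \emph{dominates} $x$ if $\LLR_i(y)\le\LLR_i(x)$ for both
agents, with strict inequality for at least one. The \emph{Pareto frontier}
$\mathcal P$ consists of the configurations in $\X$ that no configuration in
$\X$ dominates.
\end{definition}

\begin{theorem}[{Deulkar and Nair \cite[Theorem~4.3]{DN}}]
\label{thm:pareto}
In the model of Section~\ref{sec:model}, $\mathcal P=\X\setminus\X^o$. Moreover,
some $y\in\mathcal P$ satisfies $\LLR_i(y)<\LLR_i(0,0)<\LLR_i^{sa}$ for $i=1,2$.
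\end{theorem}

\begin{proof}
By Lemma~\ref{lem:equal}, every point of $\X^o$ is dominated. Conversely, let
$x\in\X\setminus\X^o$, say with $x_1=c_{1,\max}$. Any other $y\in\X$ has
$y_1\le x_1$. By Theorem~\ref{thm:mono}, if $y_2\ge x_2$ then
$\LLR_2(y)>\LLR_2(x)$, and if $y_2<x_2$ then $\LLR_1+\LLR_2$ is larger at $y$
than at $x$. In neither case does $y$ dominate $x$. Thus
$\mathcal P=\X\setminus\X^o$.

The second claim is Lemma~\ref{lem:equal} with $x=(0,0)$, followed by
Lemma~\ref{lem:sa}.
\end{proof}

\section{Concluding remarks}
\label{sec:end}

The proof shows where each hypothesis is used. Lemmas~\ref{lem:order}
and~\ref{lem:rates} hold path by path. The Markov assumption and the states
$s_1,\dots,s_4$ serve only to make the long run averages exist and the
inequalities strict.

The identity $\mathcal P=\X\setminus\X^o$ uses only continuity and the three
strict monotonicity properties in Theorem~\ref{thm:mono}. It therefore holds for
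any two cost functions on a rectangle that have these properties, whether or not
they are differentiable. This may be useful in other partial pooling models
whose costs have no explicit formula.

\appendix
\section{Appendix: the battery dynamics}

We check that \eqref{eq:etr} and \eqref{eq:dyn} describe the mechanism
of~\cite{DN}, and that they determine the sample paths.

\paragraph{Agreement with the original rules.}
Suppose Agent~$-i$ has a deficit, that is, $b_{-i}=0$ and $r_{-i}<0$, and put
$d=\min(c_i,-r_{-i})$. The transfer prescribed in~\cite{DN} is $\min(d,[r_i]_+)$
if $b_i=0$, and $d$ if $0<b_i<B_i$. In both cases this is $h_i$, and $o_i=0$. If
$b_i=B_i$, the transfer is $d$ when $r_i\le d$ and $\min(c,r_i)$ when $r_i>d$.
This equals $\max(h_i,o_i)$ because $d\le c$. When there is no deficit, $h_i=0$
and only the overflow $o_i$ is sent.

One convention needs mention. When both batteries are full and $r_i>0>r_{-i}$,
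equation~\eqref{eq:dyn} lets the overflow offset the partner's shortfall before
the remainder is wasted. Table~1 of~\cite{DN} instead lists
$\dot b_{-i}=r_{-i}$ at this corner. If $r_{-i}+o_i<0$, the corner is left at
once and the paths agree. Otherwise $b_{-i}$ cannot fall, since the same table
gives it a nonnegative slope just below $B_{-i}$. The entry must then be read as
keeping that battery full, which is what~\eqref{eq:dyn} does.

\paragraph{Existence and uniqueness of paths.}
It suffices to construct the path while $X$ is constant. If $r_1r_2\ge0$, both
levels move monotonically in a common direction, and their slopes change only
when a battery fills or empties. Otherwise, say $r_1>0>r_2$. The point
$(b_1,b_2)$ moves with velocity $(r_1,r_2)$ until it meets the edge $b_1=B_1$ or
the edge $b_2=0$. It then slides along these edges, with respective velocities
\[
\bigl(0,\ r_2+\min(c,r_1)\bigr)\qquad\text{and}\qquad
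\bigl(r_1-\min(c_1,-r_2),\ 0\bigr).
\]
These cannot both point away from the common corner $(B_1,0)$, since that would
require both $r_1>-r_2$ and $r_1<-r_2$. So the point passes this corner at most
once before coming to rest. This gives a piecewise linear solution
of~\eqref{eq:dyn}. It is unique by the proof of Lemma~\ref{lem:order}, which
also applies with $\epsilon=0$.

\end{document}
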